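# Competing with the Optimal Policy in Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study i.i.d. online bipartite matching with the optimal policy, instead of the offline optimum, as the benchmark. Let $Q_T$ be the polytope of matching probabilities achievable with $T$ arrivals. We show that a linear relaxation $R_T$, of size polynomial in the graph and $T$, satisfies $Q_T\subseteq R_T\subseteq Q_{18T}$. The proof is constructive: For any non-negative edge weights, an efficient policy that sees $18T$ arrivals earns at least as much in expectation as the optimal policy earns from $T$. No such constant exists for relaxations defined by 0-1 inequalities, or for those that are also valid offline. We then keep the horizon fixed and show that, for the cardinality objective, a polynomial-time policy earns a $1-e^{1-e}+10^{-6}$ fraction of the optimal policy's value. This exceeds the best possible competitive ratio and answers a question of Manshadi, Oveis Gharan and Saberi.

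## 1 Introduction

In online bipartite matching, a set of ads is known in advance, and impressions arrive one by one and must be matched or discarded on arrival. The model was introduced with adversarial arrivals in [8]. The version in which impressions are i.i.d. draws from a known distribution was introduced in [6] and has become a standard model of online advertising.

Most work on the i.i.d. model compares a policy to the offline optimum. For the cardinality objective, a sequence of improvements including [6, 7, 10] ended when Dütting, Feldman and Molina [5] attained the competitive ratio $1-e^{1-e}\approx0.8206$, matching the upper bound in [4]. However, a decision maker's best alternative is the optimal *policy*. Manshadi, Oveis Gharan and Saberi [10] asked whether that policy can be approximated in polynomial time within a factor better than the best possible competitive ratio. A separation of this kind is known for edge weights and non-identical distributions [12]. In the i.i.d. model, the optimal policy's value is APX-hard to compute [13], and to our knowledge the best guarantee for the cardinality objective is still the one implied by [5].

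Torrico, Ahmed and Toriello [14] approach the optimal policy through the polytope of achievable matching probabilities. They give several classes of valid inequalities, all with 0-1 coefficients, observe that other facets are more complicated, and suggest that better relaxations may need to account for the timing of decisions. Time-indexed relaxations followed in [15]. These papers leave open whether a tractable relaxation can capture the whole polytope in a sense stronger than a constant-factor loss in value.

- Our **first contribution** is to show that a compact relaxation captures the polytope with *no* loss in value, up to a constant factor in the horizon. The relaxation consists of the flow constraints and all valid inequalities supported on a single ad. Each of its points for horizon $T$ is achievable in horizon $18T$ (Theorem 4.2 and Corollary 4.3). For this relaxation, 18 cannot be replaced by 3. For any relaxation that uses only 0-1 inequalities, or that is valid for the offline optimum, the worst-case factor is $\Omega(\log T)$.

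- Our **second contribution** is to answer the question from [10] for the cardinality objective. With no extra arrivals, a dynamic ranking policy earns a $1-e^{1-e}+2\cdot10^{-6}-2/\sqrt T$ fraction of the optimal policy's value. Together with dynamic programming for bounded $T$, this gives a polynomial-time guarantee of $1-e^{1-e}+10^{-6}$ (Theorem 5.3). The gain is numerically tiny, but no comparison to the offline optimum can give any gain.

The number of extra arrivals needed to reach a benchmark is known as *competition complexity*. Against the offline optimum it is unbounded even for one ad [2], so earlier results settle for a $1-\varepsilon$ fraction, with a factor that grows as $\varepsilon\to0$ [1, 2]. Lossless rounding has also been studied for restricted fractional matchings under adversarial arrivals [3]. Our first policy uses suggested matchings [6] and random delays [9]; its main new ingredient is a bound on contention among ads that remains accurate for arbitrarily small probabilities. Our second result builds on the exponential representation and the potential function of [5].

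Section 2 describes the model, and Section 3 presents the relaxation and the lower bounds. Section 4 gives the lossless policy, Section 5 analyzes the ranking policy, and Section 6 concludes.

## 2 Model Description and Notation

We follow [14]. There is a set $N$ of $n$ impression types, a set $V$ of $m$ ads, and a non-empty edge set $E\subseteq N\times V$, with neighborhoods denoted by $\Gamma(\cdot)$. In each epoch $t=1,\dots,T$, an impression appears with an independent, uniformly random type. It is matched to an available neighbor or discarded. Unlike [14], we count epochs forward.

For a possibly randomized policy, let $z_{ij}$ be the probability that ad $j$ is matched to an impression of type $i$. These vectors form the polytope $Q_T\subseteq\mathbb R^E_+$. It is down-closed, since a policy can skip a match and continue as if it had made it. For weights $w\ge0$, the optimal policy has value $\max\{w\cdot z:z\in Q_T\}$. We write $H_T\supseteq Q_T$ for the vectors achievable offline, when all $T$ types are known in advance.

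Two classes of valid inequalities in [14] are the flow constraints and the right-star inequalities,

$$\sum_{j\in\Gamma(i)}z_{ij}\le T/n,\qquad i\in N,\tag{1}$$

$$\sum_{i\in I}z_{ij}\le1-(1-|I|/n)^T,\qquad j\in V,\ I\subseteq\Gamma(j).\tag{2}$$

*Polynomial time* means polynomial in $T$ and the size of the weighted graph. We allow policies exact real arithmetic and exact sampling from uniform and exponential distributions.

## 3 The Star Relaxation

Inequalities (2) involve a single ad, but they ignore that the ad must accept or reject an impression before seeing the next one. To account for this, let $R_T$ be the set of vectors $z$ that satisfy (1) and for which some $x\ge0$ satisfies

$$z_{ij}=\sum_{t=1}^Tx^t_{ij},\qquad n\,x^t_{ij}\le u^t_j:=1-\sum_{s<t}\sum_{k\in\Gamma(j)}x^s_{kj},\qquad(i,j)\in E,\ t\le T.\tag{3}$$

This formulation has $O(|E|T)$ variables and constraints. The inequalities in (3) appear in [15], where the flow constraints are imposed in every epoch. The projection of that relaxation therefore lies between $Q_T$ and $R_T$.

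A *solo rule* for ad $j$ is a random sequence of sets $I^1_j,\dots,I^T_j\subseteq\Gamma(j)$. An ad that follows the rule without competition takes the first impression whose type lies in the current epoch's set.

**Proposition 3.1.** *We have $Q_T\subseteq R_T$. For each $z\in R_T$ and $j\in V$, some solo rule matches $j$ to each type $i$ with probability $z_{ij}$.*

*Proof.* Given a policy, let $x^t_{ij}$ be the probability that it matches $i$ to $j$ in epoch $t$. Then $u^t_j$ is the probability that $j$ is available in that epoch. This event is independent of the arriving type, which gives (3).

For the second claim, put $i$ in $I^t_j$ independently with probability $nx^t_{ij}/u^t_j$, where $0/0=0$. By induction, the ad reaches epoch $t$ with probability $u^t_j$ and is matched there to $i$ with probability $x^t_{ij}$. □

Thus $R_T$ is described by (1) and all valid inequalities for $Q_T$ that involve only one ad. Let $\zeta_j$ be the distribution of the solo rule's *outcome*, which is a type in $\Gamma(j)$, or $\varnothing$ if the ad is unmatched. With $h^t_j=|I^t_j|/n$,

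$$\zeta_j(i)=z_{ij}=\mathbb E\sum_{t=1}^T\frac{\mathbf 1\{i\in I^t_j\}}{n}\prod_{s<t}(1-h^s_j),\qquad\zeta_j(\varnothing)=\mathbb E\prod_{t=1}^T(1-h^t_j).\tag{4}$$

We measure a relaxation by the horizon needed to achieve all its points. The next result shows that no constant multiple of $T$ suffices for the inequalities in [14]. It is a quantitative form of the single-ad phenomenon in [2].

**Proposition 3.2.** *Let $n=T\ge7$, with a single ad adjacent to every type. There is a point $z\in H_T$ that satisfies every valid inequality for $Q_T$ with 0-1 coefficients, but belongs to $Q_M$ only if $M\ge\frac T2\ln\frac T6$.*

*Proof.* Matching the ad offline to the lowest-indexed type that appears gives

$$z_k=\Big(1-\frac{k-1}T\Big)^T-\Big(1-\frac kT\Big)^T,\qquad k=1,\dots,T.$$

This point satisfies (2). Each inequality (2) is tight for some policy, so $z$ satisfies every valid 0-1 inequality.

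Suppose $z\in Q_M$, take $x,u$ as in (3) for horizon $M$, and set $U_t=\frac1T\sum_{s=t}^Mu^s$. Then $U_1\ge z_1>1/2$ and $U_{M+1}=0$. Since $\sum_kz_k=1$, for every integer $r\ge0$ we have

$$u^t=\sum_k\sum_{s\ge t}x^s_k\le\sum_k\min\{z_k,U_t\}\le rU_t+e^{-r}.$$

When $0<U_t\le1$, the choice $r=\lceil\ln(1/U_t)\rceil$ gives $u^t\le U_t\Lambda_t$, where $\Lambda_t=2+\ln(1/U_t)$.

The sequence $U_t$ falls by at most $1/T$ per epoch, so $\Lambda_t\le3$ in the first epoch with $U_t\le1$. From then on, as long as $\Lambda_t\le T/2$,

$$U_{t+1}\ge U_t(1-\Lambda_t/T)\ge U_te^{-2\Lambda_t/T},$$

and hence $\Lambda_{t+1}\le\Lambda_te^{2/T}$. At least $\frac T2\ln\frac T6$ epochs must pass before $\Lambda_t$ exceeds $T/2$. □

The star relaxation also needs a noticeably longer horizon.

**Proposition 3.3.** *There are instances with $R_T\not\subseteq Q_{3T}$.*

*Proof.* Let $T=mn$, and let all $m$ ads be adjacent only to type 1. The point $z_{1j}=1-(1-1/n)^T$ lies in $R_T$ and leaves at most $me^{-m}$ ads unmatched in expectation. Any policy for horizon $3T$ leaves an ad unmatched if type 1 appears exactly $m-1$ times. As $n\to\infty$, the probability of this event tends to $e^{-3m}(3m)^{m-1}/(m-1)!$, which has order $(3/e^2)^m/\sqrt m$. For large $m$, this exceeds $me^{-m}$. □

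## 4 A Lossless Policy Derived from the Bound

Suppose all ads follow their solo rules at once. An ad that loses an impression stays in the system longer than the relaxation predicts, so it causes further conflicts. We first show that under light load, doubling the arrival rate makes up for all of these effects.

For a measurable set $B\subseteq N\times[0,\infty)$ of pairs (type, time), define

$$|B|_\tau=\frac1n\sum_{i\in N}\int_0^\tau\mathbf 1\{(i,\sigma)\in B\}\,d\sigma.$$

Consider the following process. Each type arrives as an independent Poisson process of rate $2/n$. A random set $A\subseteq V$ of ads participates, and each ad $j$ has a random *plan* $P_j\subseteq N\times[0,\infty)$. The arrivals, the set $A$ and the individual plans are mutually independent. Let $S_\tau\subseteq A$ be the ads still available at time $\tau$. An arrival that lies in the plan of some available ad is matched to the lowest-indexed such ad. Any other arrival is discarded.

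**Lemma 4.1.** *Suppose $\mathbb P(K\subseteq A)\le\beta^{|K|}$ for all $K\subseteq V$, and*

$$\beta\sum_{j\in V}\mathbb E\Big[\mathbf 1\{(i,\tau)\in P_j\}\,e^{-|P_j|_\tau}\Big]\le\frac19,\qquad i\in N,\ \tau\ge0.\tag{5}$$

*Then $\mathbb P(j\in S_\tau\mid P_j)\le\beta e^{-|P_j|_\tau}$ for every $j\in V$ and $\tau\ge0$.*

*Proof.* Let $D_\tau(B)$ count the arrivals in $B$ that are discarded by time $\tau$. For $K\subseteq V$, define

$$M_\tau(K,B)=\mathbf 1\{K\subseteq S_\tau\}\;4^{-D_\tau(B)}\prod_{\ell\in S_\tau\setminus K}\big(4-3e^{-|B\cap P_\ell|_\tau}\big).$$

Let $\mathbb E_K$ denote expectation with the plans of the ads in $K$ fixed. We claim that for all values of these plans and every set $B$,

$$\mathbb E_KM_\tau(K,B)\le\beta^{|K|}e^{-|B|_\tau}.\tag{6}$$

The lemma follows by taking $K=\{j\}$ and $B=P_j$. Indeed, while $j$ is available no arrival in $P_j$ is discarded, so $M_\tau(K,B)\ge1$.

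We prove (6) by downward induction on $|K|$. Write $M=M_\tau(K,B)$, $e_\ell=e^{-|B\cap P_\ell|_\tau}$ and $f_\ell=4-3e_\ell\ge1$, and let

$$F_i=\sum_{\ell\in S_\tau\setminus K}\mathbf 1\{(i,\tau)\in P_\ell\}\,\frac{e_\ell}{f_\ell}.$$

Between arrivals, $M$ grows at rate $\frac1n\sum_{i:(i,\tau)\in B}3F_iM$. An arrival outside $B$ cannot increase $M$. An arrival $(i,\tau)\in B$ multiplies $M$ by

- $1/4$, if it is discarded;
- $0$, if it is matched to an ad in $K$;
- $1/f_\ell=\frac14+\frac34e_\ell/f_\ell$, if it is matched to $\ell\notin K$.

Each of these factors is at most $\frac14+\frac34F_i$. Since $M$ is bounded and each type has rate $2/n$, for almost every $\tau$ we get

$$\frac d{d\tau}\mathbb E_KM\le\frac1n\sum_{i:(i,\tau)\in B}\Big(-\frac32\,\mathbb E_KM+\frac92\,\mathbb E_K[F_iM]\Big).\tag{7}$$

To bound the last term, fix $\ell\notin K$. If $\ell\in S_\tau$, no arrival in $P_\ell$ has been discarded, so $D_\tau(B\cup P_\ell)=D_\tau(B)$. Enlarging $B$ can only increase the factors of the other ads. Therefore

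$$\mathbf 1\{\ell\in S_\tau\}\,M/f_\ell\le M_\tau(K\cup\{\ell\},B\cup P_\ell).$$

After also fixing $P_\ell$, the induction hypothesis gives

$$\mathbb E_{K\cup\{\ell\}}\big[\mathbf 1\{\ell\in S_\tau\}\,e_\ell M/f_\ell\big]\le\beta^{|K|+1}e^{-|B\cap P_\ell|_\tau-|B\cup P_\ell|_\tau}=\beta^{|K|+1}e^{-|B|_\tau}e^{-|P_\ell|_\tau}.$$

Multiply by $\mathbf 1\{(i,\tau)\in P_\ell\}$, average over $P_\ell$ and sum over $\ell$. By (5),

$$\mathbb E_K[F_iM]\le\tfrac19\beta^{|K|}e^{-|B|_\tau}.$$

This also holds in the base case $K=V$, where $F_i=0$.

With $b(\tau)=|B|_\tau$, inequality (7) now says that $e^{3b/2}\,\mathbb E_KM-\beta^{|K|}e^{b/2}$ is non-increasing. Its initial value is $\mathbb P(K\subseteq A)-\beta^{|K|}\le0$, which proves (6). □

We now describe the policy. Fix $z\in R_T$ and weights $w\ge0$, and let $\beta=1/16$ and $b_j=\sum_iz_{ij}$. The first phase collects the most valuable part of each ad's outcome distribution exactly. The other two phases ensure that the remaining outcomes are no worse than the least valuable part.

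**Phase 1 ($3T$ epochs).** If $b_j\le1-\beta$, set $d_{ij}=z_{ij}$. Otherwise, choose $0\le d_{ij}\le z_{ij}$ with total $1-\beta$ by filling the edges of $j$ in non-increasing order of weight. Let

$$d_j=\sum_id_{ij},\qquad p_j=1-(1-d_j)^{1/(3T)}.$$

Each impression of type $i$ is offered to at most one ad, chosen to be $j$ with probability $np_jd_{ij}/d_j$. An ad takes its first offer. Since $d_j\le15/16$ and $\frac{16}{15}\ln16<3$, we have $p_j\le-\ln(1-d_j)/(3T)\le d_j/T$. By (1), the offer probabilities therefore sum to at most one.

Let $A$ be the set of ads with $b_j>1-\beta$ that receive no offer. Only these ads continue.

**Phase 2 ($12T$ epochs).** Each ad independently draws its solo rule and turns it into a plan. After a delay drawn uniformly from $[0,9T/16]$, the plan contains the types in $I^1_j$, then those in $I^2_j$, and so on. Step $t$ lasts $-\ln(1-h^t_j)/h^t_j$ time units, interpreted as $0$ if $h^t_j=0$ and $\infty$ if $h^t_j=1$. A full step thus multiplies $e^{-|P_j|_\tau}$ by $1-h^t_j$. If $e^{-|P_j|_\tau}$ reaches $5^{-T}$, the plan stops there and we call it *cut*.

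The time $\sigma$ spent in step $t$ satisfies $\sigma(1-h^t_j)\le1$, and the values $\sigma h^t_j$ sum to at most $T\ln5$. Every plan therefore ends before time $(9/16+1+\ln5)T<3.2T$.

Draw the points of a rate-2 Poisson process on $[0,3.2T]$. If there are more than $12T$, skip the phase. Otherwise, treat the phase's $k$-th impression as arriving at the $k$-th point, discard any surplus impressions, and run the process of Lemma 4.1.

An unmatched ad in $A$ is *pending* if its plan was cut or the phase was skipped. Only pending ads continue.

**Phase 3 ($3T$ epochs).** Each pending ad draws a fresh solo rule and starts a counter at $t=1$. It *bids* on an impression whose type lies in $I^t_j$. Otherwise it *passes* and increases its counter, leaving unmatched after $T$ passes. The lowest-indexed bidder is matched. The other bidders are *blocked* and keep their counters.

**Theorem 4.2.** *For every $z\in R_T$ and $w\ge0$, this policy uses $18T$ epochs and earns expected weight at least $\sum_iw_{ij}z_{ij}$ from every ad $j$. In particular, a polynomial-time policy for horizon $18T$ earns at least the optimal policy's value for horizon $T$.*

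*Proof.* In each epoch of Phase 1, ad $j$ receives an offer with probability $p_j$. It is therefore matched to type $i$ with probability exactly $d_{ij}$, which settles the ads with $b_j\le1-\beta$. Every other ad lies in $A$ with probability $\beta$. For a set $K$ of such ads,

$$\mathbb P(K\subseteq A)=\Big(1-\sum_{j\in K}p_j\Big)^{3T}\le\beta^{|K|}.$$

Moreover, (1) gives $\sum_jb_j\le T$, so $|A|\le16T/15$.

Next consider Phase 2. Integrating over each step of a plan and using (4), we obtain

$$\frac1n\,\mathbb E\int_0^\infty\mathbf 1\{(i,\tau)\in P_j\}\,e^{-|P_j|_\tau}\,d\tau\le z_{ij}.\tag{8}$$

The delay has density $16/(9T)$, so at any fixed $\tau$ the expected integrand in (8) is at most $16nz_{ij}/(9T)$. Summing over $j$ and applying (1) gives (5).

Unless it is skipped, the phase coincides with the process in Lemma 4.1. The lemma, (4) and (8) thus give

$$\mathbb P(j\text{ is matched to }i\text{ in Phase 2})\le2\beta\,\zeta_j(i),\tag{9}$$

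$$\mathbb P(j\in A\text{ ends Phase 2 unmatched and not pending})\le\beta\,\zeta_j(\varnothing).\tag{10}$$

The number $\nu$ of Poisson points is independent of $A$ and satisfies

$$\mathbb P(\nu>12T)\le2^{-12T}\,\mathbb E\,2^\nu=(e^{6.4}/2^{12})^T<5^{-T}.$$

Applying the lemma to cut plans as well, we get

$$\mathbb P(j\text{ is pending})\le2\beta\,5^{-T}.\tag{11}$$

Now condition on the set of pending ads, of size $k\le16T/15$, and on their fresh rules. Each time $j$ is blocked, another ad is matched. Hence $j$ is blocked fewer than $k$ times, and it finishes within $T+k\le3T$ epochs.

Suppose $j$ is matched to $i$ with its counter at $t$. Its earlier history consists of $t-1$ passes and some blocks, and there are at most $2^{T+k}\le5^T$ choices for the positions of the blocks. For each choice, the probability of this history followed by the match is at most

$$\frac{\mathbf 1\{i\in I^t_j\}}n\prod_{s<t}(1-h^s_j).$$

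The same count applies to the outcome $\varnothing$, which requires $T$ passes. By (4), a pending ad therefore has outcome $o$ with conditional probability at most $5^T\zeta_j(o)$. Together with (9)–(11), this gives

$$\gamma_j(o):=\mathbb P(j\in A\text{ and its final outcome is }o)\le4\beta\,\zeta_j(o)\le\zeta_j(o)$$

for every $o\in\Gamma(j)\cup\{\varnothing\}$.

Finally, let $b_j>1-\beta$ and give $\varnothing$ weight zero. The measure $\gamma_j$ has mass $\beta$ and is bounded by $\zeta_j$. Among all such measures, the part of $\zeta_j$ left after removing $(d_{ij})_i$ has the smallest weight. Phases 2 and 3 thus earn at least $\sum_iw_{ij}(z_{ij}-d_{ij})$ from $j$, and Phase 1 earns the rest. The second claim follows by choosing $z$ to maximize $w\cdot z$ over $R_T$. □

**Corollary 4.3.** *For every graph and every $T\ge1$, we have $Q_T\subseteq R_T\subseteq Q_{18T}$.*

*Proof.* Suppose a vector $w$ strictly separates some $z\in R_T$ from $Q_{18T}$. Since $Q_{18T}$ is down-closed and $z\ge0$, the positive part of $w$ does too. This contradicts Theorem 4.2. □

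With unit weights, Theorem 4.2 meets every ad's target probability $b_j$ at once, however close to one these targets are. Proposition 3.2 shows that inequalities with coefficients other than 0 and 1 are essential for Corollary 4.3.

## 5 A Ranking Policy for the Original Horizon

We now keep the horizon at $T$ and take unit weights. Define

$$\bar v(t)=e^{1-e^t},\qquad\alpha(t)=1-\bar v(t),\qquad\kappa=\bar v(1),\qquad\varphi(v)=v(1-\ln v).$$

Then $\alpha(1)$ is the optimal competitive ratio, and $\alpha'(t)=\varphi(\bar v(t))=e^t\bar v(t)$.

We first work in the Poisson model, where each type arrives at rate $T/n$ during $[0,1]$. Consider a policy that at each time directs each type to at most one available neighbor, based on which ads have been matched and when. An ad's *exposure* is the integral of the total rate directed to it. We obtain the same process of matched ads by drawing independent standard exponential variables $\xi_j$ and declaring $j$ matched when its exposure reaches $\xi_j$; see [5, Section 2]. The Poisson model is a finite-state Markov decision process, so it has an optimal policy of this kind.

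Our *exposure ranking policy* is similar to the balancing rule in [11]. It divides $[0,1]$ into $L$ equal intervals and, at the start of each, ranks the ads by increasing exposure. Every impression is matched to its first available neighbor.

We run this policy and the optimal policy with the same $\xi$, and denote their exposures by $y_j(t)$ and $x_j(t)$. Let $Y_j(t)$ and $\theta_j(t)$ be the respective exposures when $\xi_j$ is replaced by $\infty$. These do not depend on $\xi_j$, and

$$y_j=\min\{\xi_j,Y_j\},\qquad x_j=\min\{\xi_j,\theta_j\}.$$

With $v_j=e^{-Y_j}$ and $q_j=e^{-\theta_j}$, the expected numbers of matches by time $t$ are

$$\mathrm{ALG}(t)=\sum_j\mathbb E[1-v_j(t)],\qquad\mathrm{OPT}(t)=\sum_j\mathbb E[1-q_j(t)]=\sum_j\mathbb E\,x_j(t).$$

We abbreviate $\mathrm{OPT}(1)$ to $\mathrm{OPT}$.

Call $X\in\mathbb R^V_+$ a *flow* if it results from splitting at most $T/n$ units of each type among that type's neighbors. A flow may depend on all of $\xi$; for example, $x(s)/s$ is a flow. The ranking policy directs each type to its least exposed available neighbor, up to an error of $T/L$ in exposure. Hence, for every flow $X$ and non-negative, non-decreasing function $g$,

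$$\sum_{j\text{ available}}g(v_j)\,y_j'\ \ge\sum_{j\text{ available}}g(v_j)\,X_j-\lambda T^2/L,\tag{12}$$

where $\lambda$ is the Lipschitz constant of $y\mapsto g(e^{-y})$.

We apply (12) with $\lambda=O(1)$, or with $\lambda=O(\sqrt L)$ after a smoothing that changes a potential by at most $m/\sqrt L$. The estimates below therefore hold up to an additive $O((m+T^2)/\sqrt L)$, which we omit. Since $\mathrm{OPT}\ge1/(2n)$, a polynomially large $L$ makes this error smaller than any fixed multiple of $\mathrm{OPT}$, and our final constant leaves room for it.

Part (a) of the next lemma is the argument of [5], applied to the optimal policy's exposures. Part (b) describes what must happen if that argument is nearly tight.

**Lemma 5.1.** *(a) For $s\in[0.999,1]$ and $\tau\in(0,1]$, we have $\mathrm{ALG}(\tau)\ge\alpha(\tau/s)\,\mathrm{OPT}(s)$.*

*(b) Write $\mathrm{ALG}(1)=(\alpha(1)+\delta)\,\mathrm{OPT}$. Then $\delta\ge0$, and for all $t\in[0,1]$,*

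$$\sum_j\mathbb E\Big(1-\frac{v_j(t)}{\bar v(t)}\Big)^+\le\frac\delta\kappa\,\mathrm{OPT},\qquad\sum_j\mathbb E\big[q_j(1)(1-q_j(1))\big]\le100\,\delta\,\mathrm{OPT}.\tag{13}$$

*Proof.* For $t\le\tau$, let $a=e^{(\tau-t)/s}$ and $W(t,v)=e^{1-a}v^a$. This function is convex and increasing in $v$, and satisfies $sW_t=\varphi(v)W_v$. Write $q_j=q_j(s)$. Averaging over $\xi_j$ alone gives

$$\mathbb E_{\xi_j}\big[x_j(s)\mathbf 1\{\xi_j>Y_j\}\big]\ge\mathbb E_{\xi_j}\big[\xi_j\mathbf 1\{\xi_j>Y_j\}-(\xi_j-\theta_j(s))^+\big]=\varphi(v_j)-q_j.$$

Similarly, $\mathbb E_{\xi_j}[y_j']=v_jY_j'=-v_j'$. Applying (12) with $g=W_v$ and $X=x(s)/s$, we obtain

$$\frac d{dt}\sum_j\mathbb E\,W(t,v_j)\le\frac1s\sum_j\mathbb E\big[q_jW_v(t,v_j)\big].\tag{14}$$

Set $G_j=W(t,1)-W(t,v_j)$ and $c=W(t,1)-W(0,1)$, so that $c'=W_v(t,1)/s$. Because $(1-v^p)/p$ is non-increasing in $p>0$,

$$W_v(t,1)-W_v(t,v_j)\ge(a-1)G_j.$$

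Thus (14) implies

$$\frac d{dt}\Big(\sum_j\mathbb E\,G_j-c\,\mathrm{OPT}(s)\Big)\ge(a-1)\sum_j\mathbb E[q_jG_j]\ge0.\tag{15}$$

The expression in parentheses is zero at $t=0$ and equals $\mathrm{ALG}(\tau)-\alpha(\tau/s)\mathrm{OPT}(s)$ at $t=\tau$. This proves (a).

For (b), take $s=\tau=1$, so that $W(0,1)=W(t,\bar v(t))=\kappa$. By (15),

$$\sum_j\mathbb E\,G_j\le(c+\delta)\,\mathrm{OPT},\qquad\int_0^1(a-1)\sum_j\mathbb E[q_jG_j]\,dt\le\delta\,\mathrm{OPT}.\tag{16}$$

Let $\Psi$ be smooth and convex with $0\le\Psi'\le1$. Then $\Psi\circ W$ solves the same differential equation as $W$, and its derivative in $v$ is non-decreasing and at most $W_v$. So (14) remains true with $\Psi\circ W$ on the left. Take $\Psi$ to be $\max\{\cdot,\kappa\}$, smoothed at scale $L^{-1/2}$. With $\hat G_j=\min\{G_j,c\}$, integration as before gives

$$\sum_j\mathbb E\,\hat G_j\ge c\,\mathrm{OPT}.\tag{17}$$

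By (16) and (17), $\sum_j\mathbb E(G_j-c)^+\le\delta\,\mathrm{OPT}$. The first bound in (13) follows because

$$(G_j-c)^+=\kappa\big(1-(v_j/\bar v)^a\big)^+\ge\kappa\,(1-v_j/\bar v)^+.$$

For the second bound, $0\le\hat G_j\le c$ implies

$$c\,q_j(1-q_j)\le q_j\hat G_j+(1-q_j)(c-\hat G_j)=2q_j\hat G_j+c(1-q_j)-\hat G_j.$$

Summing and using (17), we get $c\sum_j\mathbb E[q_j(1-q_j)]\le2\sum_j\mathbb E[q_jG_j]$. On $[1/4,3/4]$ we have $a-1\ge0.28$ and $c\ge0.147$, so $\int_0^1(a-1)c\,dt\ge1/50$. The second inequality in (16) completes the proof. □

We next use the fact that the optimal policy cannot foresee $\xi$. If it still makes many matches near the end of the horizon, its late choices yield a better flow. Let $\eta=10^{-3}$ and $s=1-\eta$, and define $\rho\ge0$ by

$$\mathrm{OPT}(s)=(1-\eta\rho)\,\mathrm{OPT}.$$

**Lemma 5.2.** *For almost every $t\in[0,1]$, with $\bar v=\bar v(t)$ and $\bar\varphi=\varphi(\bar v)$,*

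$$\frac{\mathrm{ALG}'(t)}{\mathrm{OPT}}\ge\bar\varphi+\bar v(\rho-\bar\varphi)-(\bar\varphi+e)\eta\rho-\Big(100e+\frac{\bar\varphi}{\kappa\eta}\Big)\delta.\tag{18}$$

*Proof.* Let $\bar y=-\ln\bar v$, and call ad $j$ *long* if $\xi_j>\bar y$. The set $K=\{j:x_j(s)>\bar y\}$ consists of long ads and is determined by the optimal policy's history up to time $s$.

Let $t^-_{ij}$ and $t^+_{ij}$ be the amounts of time for which the optimal policy directs $i$ to $j$ before and after $s$. Put $\sigma_i=\sum_{j\in K}t^-_{ij}\le1$, and define

$$X_j=\frac Tn\sum_{i\in\Gamma(j)}\Big(\mathbf 1\{j\in K\}\,t^-_{ij}+\mathbf 1\{j\text{ is long}\}\,(1-\sigma_i)\frac{t^+_{ij}}\eta\Big).$$

Since $\sum_jt^+_{ij}\le\eta$, this is a flow. It is supported on long ads and satisfies $X_j\le x_j(1)/\eta\le\xi_j/\eta$.

Condition on the optimal policy's history up to a time after $s$. This fixes $\sigma_i$, and by memorylessness each ad still available to that policy is long with probability at least $\bar v$. Consequently,

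$$\mathbb E\Big[(1-\sigma_i)\sum_{j\text{ long}}\frac{t^+_{ij}}\eta\Big]\ge\bar v\,\mathbb E\Big[(1-\sigma_i)\sum_j\frac{t^+_{ij}}\eta\Big]\ge\bar v\,\mathbb E\Big[\sum_j\frac{t^+_{ij}}\eta-\sigma_i\Big].$$

Multiplying by $T/n$ and summing over the types gives

$$\mathbb E\sum_jX_j\ge(1-\bar v)\,\mathbb E\sum_{j\in K}x_j(s)+\bar v\rho\,\mathrm{OPT}.\tag{19}$$

Write $q=q_j(s)$. The average of $x_j(s)\mathbf 1\{j\in K\}$ over $\xi_j$ equals $\bar\varphi-q$ if $q<\bar v$, and zero otherwise. In both cases it is at least

$$\bar\varphi(1-q)(1-q/\bar v)=\bar\varphi(1-q)-e^tq(1-q).$$

The function $q(1-q)$ is 1-Lipschitz, $q_j(s)\ge q_j(1)$, and $\sum_j\mathbb E[q_j(s)-q_j(1)]=\eta\rho\,\mathrm{OPT}$. Hence (13) yields

$$\mathbb E\sum_{j\in K}x_j(s)\ge\big(\bar\varphi(1-\eta\rho)-e(100\delta+\eta\rho)\big)\mathrm{OPT}.\tag{20}$$

It remains to bound the part of $X$ on ads that the ranking policy has already matched. By concavity, $\varphi(v)\ge\bar\varphi v/\bar v$ for $v\le\bar v$. Using (13) again, the expectation of this part is at most

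$$\frac1\eta\sum_j\mathbb E\big[\xi_j\mathbf 1\{\bar y<\xi_j\le Y_j(t)\}\big]=\frac1\eta\sum_j\mathbb E\big(\bar\varphi-\varphi(v_j(t))\big)^+\le\frac{\bar\varphi\,\delta}{\kappa\eta}\,\mathrm{OPT}.\tag{21}$$

Apply (12) with $g\equiv1$ and combine (19)–(21). □

**Theorem 5.3.** *For the cardinality objective with $T$ i.i.d. arrivals, the exposure ranking policy can be simulated in polynomial time so that it earns at least a*

$$1-e^{1-e}+2\cdot10^{-6}-2/\sqrt T$$

*fraction of the optimal policy's value. Consequently, some polynomial-time policy earns a $1-e^{1-e}+10^{-6}$ fraction on every instance.*

*Proof.* We first show that $\delta\ge2.3\cdot10^{-6}$ in the Poisson model.

Suppose $\rho\le0.585$. We have $\alpha(1)+0.486\eta\le\alpha(1+\eta)\le0.822$ and $1/s\ge1+\eta$. Lemma 5.1(a) then gives

$$\delta\ge\alpha(1+\eta)(1-0.585\eta)-\alpha(1)\ge\eta\,(0.486-0.822\cdot0.585)>5\cdot10^{-6}.$$

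Suppose instead $\rho>0.585$. For $t\in[0.95,1]$ we have $\bar v\ge\kappa>0.179$ and $\bar\varphi<0.53$, so (18) implies

$$\frac{\mathrm{ALG}'(t)}{\mathrm{OPT}}-\alpha'(t)\ge0.179(\rho-0.53)-0.00325\rho-3300\,\delta\ge0.0079-3300\,\delta.$$

Integrate over this interval and add $\mathrm{ALG}(0.95)\ge\alpha(0.95)\,\mathrm{OPT}$ from Lemma 5.1(a). This gives $\delta\ge0.05\,(0.0079-3300\delta)$, so $\delta>2.3\cdot10^{-6}$. After restoring the omitted errors, a polynomially large $L$ ensures $\delta\ge2\cdot10^{-6}$.

We now return to $T$ arrivals, with optimal value $v^*$. Let $\nu$ be the number of Poisson arrivals, so that $\mathbb E|\nu-T|\le\sqrt T$. If a policy matches whenever it can, its probability of matching the $k$-th impression is non-increasing in $k$, because the set of available ads only shrinks. Some optimal policy has this property [14]. Running it on the first $\min\{\nu,T\}$ Poisson arrivals shows that $\mathrm{OPT}\ge(1-1/\sqrt T)\,v^*$.

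To simulate the ranking policy, draw the Poisson arrival times in advance and treat the $k$-th impression as arriving at the $k$-th time. Only arrivals after the $T$-th are lost. Given the times, the match probabilities are again non-increasing, and the first $T$ sum to at most $v^*$. Each lost arrival therefore costs at most $v^*/T$, for an expected loss of at most $v^*/\sqrt T$. This proves the first claim.

The second claim follows when $T\ge4\cdot10^{12}$. For $T$ below this constant, at most $(m+1)^T$ sets of matched ads are reachable. Dynamic programming then finds an optimal policy in polynomial time, albeit with an enormous exponent. □

## 6 Conclusions

We have shown in two ways that the optimal policy is an easier benchmark than the offline optimum. The flow constraints and single-ad inequalities determine the polytope of achievable probabilities up to a factor of 18 in the horizon, whereas no relaxation valid offline does so for any constant factor. For the cardinality objective and the original horizon, the optimal policy can be approximated strictly beyond the best competitive ratio.

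We have not optimized either constant. The best horizon factor for $R_T$ lies between 3 and 18, and adding the left-star inequalities of [14] or the multi-ad inequalities of [15] may lower it. The best polynomial-time guarantee at the original horizon is also open, and we expect it to be well above the one proved here.

A further question is whether a time-dependent ranking policy obtained from dual prices, as in [14], can replace the three-phase policy for the cardinality objective. It would also be interesting to extend Lemma 4.1 to models such as AdWords, where one advertiser takes many impressions.

## References

[1] J. Brustle, J. Correa, P. Dütting, T. Ezra, M. Feldman, and V. Verdugo, *The Competition Complexity of Prophet Inequalities*, arXiv:2402.11084, 2024.

[2] J. Brustle, J. Correa, P. Dütting, and V. Verdugo, *The Competition Complexity of Dynamic Pricing*, Proceedings of the 23rd ACM Conference on Economics and Computation (EC), 2022.

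[3] N. Buchbinder, J. Naor, and D. Wajc, *Lossless Online Rounding for Online Bipartite Matching (Despite its Impossibility)*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (SODA), 2023.

[4] F. Chierichetti, M. Giacchini, A. Panconesi, and A. Vattani, *A New Impossibility Result for Online Bipartite Matching Problems*, Proceedings of the International Colloquium on Automata, Languages, and Programming (ICALP), 2025.

[5] P. Dütting, M. Feldman, and M. Molina, *Optimal Online Stochastic Matching*, arXiv:2610.19866, 2026.

[6] J. Feldman, A. Mehta, V. Mirrokni, and S. Muthukrishnan, *Online Stochastic Matching: Beating $1-1/e$*, Proceedings of the 50th IEEE Symposium on Foundations of Computer Science (FOCS), 2009, pp. 117–126.

[7] Z. Huang, X. Shu, and S. Yan, *The Power of Multiple Choices in Online Stochastic Matching*, Proceedings of the 54th ACM Symposium on Theory of Computing (STOC), 2022.

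[8] R.M. Karp, U.V. Vazirani, and V.V. Vazirani, *An Optimal Algorithm for On-line Bipartite Matching*, Proceedings of the 22nd ACM Symposium on Theory of Computing (STOC), 1990, pp. 352–358.

[9] F.T. Leighton, B.M. Maggs, and S.B. Rao, *Packet Routing and Job-Shop Scheduling in O(Congestion + Dilation) Steps*, Combinatorica **14** (1994), 167–186.

[10] V.H. Manshadi, S. Oveis Gharan, and A. Saberi, *Online Stochastic Matching: Online Actions Based on Offline Statistics*, Mathematics of Operations Research **37** (2012), 559–573; arXiv:1007.1673.

[11] A. Mehta and D. Panigrahi, *Online Matching with Stochastic Rewards*, Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science (FOCS), 2012.

[12] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, *Online Stochastic Max-Weight Bipartite Matching: Beyond Prophet Inequalities*, arXiv:2102.10261, 2021.

[13] Y. Teng and Z. Yang, *Computational Hardness of Online Stochastic Matching*, arXiv:2611.23157, 2026.

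[14] A. Torrico, S. Ahmed, and A. Toriello, *A Polyhedral Approach to Online Bipartite Matching*, Mathematical Programming **172** (2018), 443–465.

[15] A. Torrico and A. Toriello, *Dynamic Relaxations for Online Bipartite Matching*, arXiv:1709.01557, 2018.
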